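# From Growth Rates to Learning Rates: Convex Surrogate Losses for Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The growth rate of an $\mathcal H$-consistency bound measures how much of a surrogate guarantee survives its conversion to the zero-one loss. We determine what it implies for the number of samples needed to learn. We consider empirical surrogate minimization over ReLU networks with finite-precision weights, when the decision boundary is smooth and the conditional probability need not be. For every convex margin-based loss whose transformation function grows like $t^p$, we prove upper and lower bounds on the worst-case excess error that match up to logarithmic factors, on average over the network sizes in any dyadic range.

The rate depends on the loss only through $p$ and through whether the transformation is linear on all of $[0,1]$. Without a noise condition, and with a boundary of complexity exponent $\rho$, excess error $\epsilon$ takes $\epsilon^{-(2+\rho)}$ samples for the hinge loss and its equivalents. It takes $\epsilon^{-(2+\max\{p,1+\rho\})}$ samples for every other loss. Thus, smooth losses with a linear growth rate never match the hinge loss, and they improve on the logistic loss exactly when $\rho<1$. The case $p=2$ confirms, in this model, the conjecture of Kim, Ohn and Kim that cross-entropy minimization is suboptimal.

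## 1 Introduction

A classifier is usually trained with a convex surrogate loss and evaluated with the zero-one loss. Many surrogates lead to the Bayes classifier in the limit. How does the choice among them affect the amount of data needed?

The standard tool for this question is an excess error bound (Zhang, 2004; Bartlett et al., 2006) or, for a restricted hypothesis set, an $\mathcal H$-consistency bound (Awasthi et al., 2022). Both are governed by a transformation function $\mathcal T$. Frongillo and Waggoner (2021) showed that polyhedral losses have linear bounds, and that locally smooth and strongly convex losses have square-root bounds at best. Mao, Mohri and Zhong (2024) proved the two-sided estimate $\mathcal T(t)=\Theta(t^2)$ for smooth losses, by following the minimizer of the conditional error as the label bias $t$ leaves zero. Cao et al. (2025) and Mohri and Zhong (2026) have since designed smooth convex losses with linear bounds.

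This work is motivated by the expectation that a better growth rate gives faster learning. A growth rate alone cannot establish that. The surrogate error may itself converge at a different speed for each loss. The bounds also contain a *minimizability gap*, the difference between the best expected loss in the class and the expectation of the pointwise best loss. This gap need not be small.

The question takes a concrete form for neural networks. Kim, Ohn and Kim (2021) proved fast rates for the hinge loss when the decision boundary is smooth. For cross-entropy, they needed conditional probabilities close to $0$ or $1$, and they conjectured that it is suboptimal otherwise. Zhang, Shi and Zhou (2024) obtained rates for the logistic loss under boundary assumptions by confining the network outputs to a small interval. What is the rate of plain surrogate minimization, and how does it depend on the growth rate of the loss?

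**Our results.** We answer this question for every convex margin-based loss with $\mathcal T(t)=\Theta(t^p)$, for any $p\ge1$, under the noise and margin conditions of Kim et al. (2021). Theorem 4 gives matching upper and lower bounds at every scale of network size. It has three consequences.

1. The hinge rate is attained exactly when $\mathcal T$ is linear on all of $[0,1]$. Every other loss needs at least $1/\epsilon$ times as many samples, up to logarithmic factors, even if it is polyhedral or has a linear growth rate.
2. Among these other losses, decreasing $p$ improves the rate until $p$ reaches a threshold set by the complexity of the boundary. It has no effect below that threshold.
3. The logistic, exponential and square losses share one polynomial rate, which requires no regularity of the conditional probability.

The proofs use both sides of the growth estimate. The lower estimate on $\mathcal T$ gives a bound in which the minimizability gap is replaced by the decrease in training loss from a slightly larger network (Section 3). The upper estimate limits what a network gains by learning the boundary. It lets us construct distributions on which the network spends its edges elsewhere (Section 4).

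Our networks have weights in a finite set and unrestricted depth, and the matching bounds are averages over the sizes $s<k\le2s$. Section 5 discusses loss selection and the scope of the results. Appendix A gives further related work.

## 2 Preliminaries

**Notation and definitions.** The input space is $\mathcal X=[0,1]^d$ with $d\ge2$. We write $x=(z,v)$, where $v$ is the last coordinate. Labels are $y\in\{-1,+1\}$, and $m(x)=\mathbb E[y\mid x]$ is the *bias* at $x$. With $\operatorname{sign}(0)=+1$, the excess error of $h\colon\mathcal X\to\mathbb R$ is
$$\mathcal R(h)=\mathbb E\big[|m(x)|\,1_{\operatorname{sign}h(x)\ne\operatorname{sign}m(x)}\big].$$
We write $\widehat{\mathbb E}$ for the average over an i.i.d. sample of size $n$, and $\operatorname{clip}_B$ for the projection onto $[-B,B]$.

Throughout, $n$ is sufficiently large and $L=\log n$. The constants $c,C>0$ may change between occurrences. They depend only on the loss and on the parameters $d,\alpha,\kappa,q,A$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\lesssim b$ for $a\le CL^Cb$.

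**Distributions.** Fix $\alpha,\kappa>0$, $q\in[0,\infty)$ and $A\ge1$. A distribution $\mathcal D$ belongs to $\mathcal P$ if there is a function $b\colon[0,1]^{d-1}\to[0,1]$ of $\alpha$-Hölder norm at most $A$ such that $\varphi(x)=v-b(z)$ satisfies $m(x)\varphi(x)\ge0$ almost surely, and
$$\mathbb P(|\varphi(x)|\le u)\le Au^\kappa,\qquad \mathbb P(|m(x)|\le u)\le Au^q\qquad(0<u\le\tfrac14).\tag{1}$$
These are the margin condition and the noise condition. Both extend to all $u>0$ with a larger constant. A bounded density gives the first with $\kappa=1$, and the second is vacuous for $q=0$. We set
$$\rho=\frac{d-1}{\alpha\kappa},\qquad\theta=\frac q{q+1}.$$

**Surrogate losses.** We consider $\ell(a,y)=\Phi(-ya)$, where $\Phi\colon\mathbb R\to\mathbb R_+$ is convex and differentiable at zero with $\Phi'(0)>0$. These are exactly the Bayes-consistent convex margin-based losses (Bartlett et al., 2006). After rescaling, $\Phi(u)=\Phi(0)+u+\Psi(u)$, where $\Psi\ge0$ is convex and $\Psi(u)=o(u)$ at zero. The conditional error of the score $u$ at bias $t\in[-1,1]$ is
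$$f_t(u)=\tfrac{1-t}2\Phi(u)+\tfrac{1+t}2\Phi(-u)=\Phi(0)-tu+\tfrac{1-t}2\Psi(u)+\tfrac{1+t}2\Psi(-u).\tag{2}$$
The transformation function is $\mathcal T(t)=f_t(0)-\inf_uf_t(u)$. It is even, convex, continuous, and positive away from zero.

We assume that the loss has a *growth exponent* $p\in[1,\infty)$, meaning that $\mathcal T(t)\asymp t^p$ on $(0,1]$. Mao et al. (2024) prove that $p=2$ when $\Phi$ is twice continuously differentiable with $\Phi''(0)>0$. If $\Phi$ is affine near zero, as a linear-core loss is, then $p=1$. Every $p>1$ occurs, for example with $\Phi(u)=1+u+|u|^{p/(p-1)}$.

A loss is of *hinge type* if $\mathcal T$ is linear on $[0,1]$. In that case $\Phi$ is affine on some interval $[-a,a]$ and is minimized at $-a$ (Appendix C.2). The hinge and absolute losses are examples. No differentiable loss is of hinge type.

**Networks.** Fix a finite set of weights $W\supseteq\{-1,\frac12,1,2\}$ with $|W|\le n$, such as the numbers of a floating-point format. A network is a directed acyclic graph with inputs $x_1,\dots,x_d,1$ and edge weights in $W$. Every other node computes the weighted sum of its predecessors, optionally followed by a ReLU. One of these nodes is the output.

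Let $\mathcal H_k$ be the set of functions computed with at most $k$ edges, so that $\mathcal H_0=\{0\}$. Let $\widehat h_k$ be a minimizer of $\widehat{\mathbb E}[\ell(h(x),y)]$ over $\mathcal H_k$, selected by an arbitrary rule, and let $V_k$ be the minimum value. We write $\operatorname{avg}_k$ for $\frac1s\sum_{k=s+1}^{2s}$. A number is *short* if it is dyadic with $O(L)$ binary digits.

**Lemma 1.**

*(a) For $k\le Cn$, we have $\log|\mathcal H_k|\le CkL$.*

*(b) Each of the following operations on already computed quantities costs $O(L)$ edges: a sum, minimum or maximum of two quantities; multiplication by a short number; and the product $\chi g$, on inputs where $\chi\in\{0,1\}$ and $|g|\le B$ with $B$ short.*

*(c) For $b$ as above and $n^{-C}\le u\le\frac12$, a network of size $\lesssim u^{-(d-1)/\alpha}$ computes a function $\tilde b$ with $\|\tilde b-b\|_\infty\le u/4$.*

The proof is in Appendix B.

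## 3 $\mathcal H$-consistency bounds with size increments

Since $m$ may be irregular, the minimizability gap of $\mathcal H_k$ need not be small uniformly over $\mathcal P$. We work instead with the *size increment*
$$\Delta_k(e)=V_k-V_{k+e}\ge0.$$
The sequence $V_k$ is non-increasing and takes values in $[0,\Phi(0)]$. As observed by Błasiok et al. (2024), telescoping then gives, for every sample,
$$\operatorname{avg}_k\Delta_k(e)\le\Phi(0)\,e/s.\tag{3}$$

Following Mao et al. (2024), we use the minimizer of $f_t$ to find the scale of scores that is relevant at bias $t$. Convexity replaces their Taylor expansion, so no smoothness is needed.

**Lemma 2.** *For $t\in(0,\frac12]$, let $\gamma_t$ be the power of two in $\big(\frac{\mathcal T(t)}{4t},\frac{\mathcal T(t)}{2t}\big]$. Then $\Psi$ is $8t$-Lipschitz on $[-\gamma_t,\gamma_t]$.*

**Proof.** Since $f_t(u)\ge\Phi(|u|)/4\ge|u|/4$, the function $f_t$ has a minimizer $a$. By (2),
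$$0<\mathcal T(t)\le ta-\tfrac14\big(\Psi(a)+\Psi(-a)\big).$$
Hence $a\ge\mathcal T(t)/t\ge2\gamma_t$ and $\Psi(\pm a)\le4ta$. Since $\Psi$ is convex and non-negative, its slopes on $[-\gamma_t,\gamma_t]$ are at most $4ta/(a-\gamma_t)\le8t$ in absolute value. ∎

**Theorem 3 (Bound with a size increment).** *Let $w\colon\mathcal X\to[0,1]$ belong to $\mathcal H_e$, let $t\in[n^{-2},\frac12]$, and define*
$$r(x)=\min\big\{w(x),\,(1-\widehat h_k(x)/\gamma_t)_+\big\}.$$
*Then*
$$\widehat{\mathbb E}[y\,r(x)]\le4t\left(\frac{\Delta_k(e+\lceil CL\rceil)}{\mathcal T(t)}+2\,\widehat{\mathbb E}[r(x)]\right).$$
*The same holds with $(y,\widehat h_k)$ replaced by $(-y,-\widehat h_k)$.*

**Proof.** Write $\gamma=\gamma_t$ and $h=\widehat h_k$, and let $h'=h+\gamma r$. Since $\gamma\asymp t^{p-1}$, both $\gamma$ and $1/\gamma$ are short. Thus $h'\in\mathcal H_{k+e+\lceil CL\rceil}$.

Wherever $r>0$, we have $h'\le\gamma$. The increment of a convex function over an interval does not decrease when the interval is shifted to the right. By Lemma 2, for both labels,
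$$\ell(h',y)-\ell(h,y)\le\ell(\gamma,y)-\ell(\gamma-\gamma r,y)\le-\gamma yr+8t\gamma r.$$
The empirical average of the left side is at least $-\Delta_k(e+\lceil CL\rceil)$. Divide by $\gamma$ and use $1/\gamma\le4t/\mathcal T(t)$. The last claim follows by symmetry. ∎

Note that $r=w$ wherever $\widehat h_k\le0$. If $w$ is supported on the positive side of the boundary, then $\mathbb E[yr]$ bounds the excess error incurred on $\{w=1\}$.

## 4 Learning rates

Define
$$\sigma=\begin{cases}\rho&\text{if the loss is of hinge type,}\\ \theta(1+\rho)+(1-\theta)\max\{p,\,1+\rho\}&\text{otherwise,}\end{cases}$$
and
$$\epsilon(s)=\max\big\{s^{-1/\sigma},\ (s/n)^{1/(2-\theta)}\big\}.$$

**Theorem 4 (Upper and lower bound for convex margin-based losses).** *For every integer $1\le s\le n$,*
$$\epsilon(s)\ \lesssim\ \sup_{\mathcal D\in\mathcal P}\ \operatorname{avg}_k\mathbb E\big[\mathcal R(\widehat h_k)\big]\ \lesssim\ \epsilon(s).$$
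*Moreover, $\sup_{\mathcal D\in\mathcal P}\mathbb E[\mathcal R(\widehat h_k)]\gtrsim\epsilon(s)$ for all but a fraction $C/L$ of the sizes $s<k\le2s$. For every $k\ge n$, this supremum is $\gtrsim1$.*

**Proof sketch.** We describe the case of a loss that is not of hinge type.

For the upper bound, divide the domain into shells at dyadic distances from the boundary. A shell of mass $\xi$ can be located with about $\xi^{-\rho}$ edges. Correcting errors of bias $t$ on it lowers the loss by about $\xi\mathcal T(t)$. By Theorem 3 and (3), such errors can persist at a typical size only if
$$\xi\,\mathcal T(t)\lesssim\xi^{-\rho}/s.$$
Maximizing their cost $\xi t$ subject to this inequality and $\xi\le t^q$ gives $s^{-1/\sigma}$. The second term of $\epsilon(s)$ comes from concentration.

For the lower bound, place $N$ points of bias $\pm t$ next to the boundary. Far from the boundary, place rows of $N$ *decoy* points. Each row encodes a sign pattern through two positive biases. Since $\mathcal T$ is not linear, the loss rewards learning these patterns, although they do not affect the Bayes classifier.

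We compare the distributions with $j=0,\dots,K-1$ rows, in which the boundary carries the pattern of row $j+1$. If the minimizer learns the boundary, then $O(L)$ extra edges convert what it has learned into a gain on row $j+1$. It keeps almost all of its optimal gain on the first $j$ rows, because the boundary is worth only $O(\xi t^p)$. Summing over $j$ gives a network of size at most $2s$ with a constant gain on $KN\gg sL$ random bits, which is impossible.

The full proofs are in Appendices C and D.

**Corollary 5.** *Up to logarithmic factors, the best scale is $s=n^{\sigma/(\sigma+2-\theta)}$. The resulting worst-case excess error is*
$$n^{-\frac{q+1}{q+2+\rho(q+1)}}\quad\text{for hinge-type losses},\qquad n^{-\frac{q+1}{(2+\rho)q+2+\max\{p,\,1+\rho\}}}\quad\text{for all other losses}.$$

**Proof.** The two terms of $\epsilon(s)$ are monotone in opposite directions. At the stated scale, both equal $n^{-1/(\sigma+2-\theta)}$. ∎

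The first rate is the upper bound of Kim et al. (2021, Theorem 3). The second is polynomially slower for every value of the parameters, since $\sigma\ge1+\rho$. Our hard distributions have conditional probabilities bounded away from $0$ and $1$, which is the regime of their conjecture.

## 5 Choosing a surrogate loss

### 5.1 Dependency on the growth rate

The table gives the number of samples needed for excess error $\epsilon$ when $q=0$, up to logarithmic factors.

| Loss | $p$ | Samples | Rate for $\rho=1/2$ |
|---|---|---|---|
| Hinge, absolute | $1$ | $\epsilon^{-(2+\rho)}$ | $n^{-2/5}$ |
| Linear-core; polyhedral but not of hinge type | $1$ | $\epsilon^{-(3+\rho)}$ | $n^{-2/7}$ |
| Logistic, exponential, square | $2$ | $\epsilon^{-\max\{4,\,3+\rho\}}$ | $n^{-1/4}$ |

For every $q$, replacing the logistic loss with a smooth loss of linear growth improves the exponent if and only if $\rho<1$. The first two rows have the same growth rate and different learning rates. They are separated by the behavior of $\mathcal T$ away from zero.

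### 5.2 Two variants

A penalty removes the average over sizes from the upper bound. Restricting the outputs to a range on which the loss is nearly affine restores the hinge rate.

**Proposition 6.** *Let $1\le s\le n$.*

*(a) If the loss is not of hinge type and $\widehat k$ minimizes $V_k+k/s$ over $k\ge0$, then $\sup_{\mathcal P}\mathbb E[\mathcal R(\widehat h_{\widehat k})]\lesssim\epsilon(s)$.*

*(b) Let $\epsilon=\max\{s^{-1/\rho},(s/n)^{1/(2-\theta)}\}$ and $t=\epsilon^{1-\theta}/2$. For any of our losses and any $s<k\le2s$, an empirical minimizer $\tilde h$ over $\{\operatorname{clip}_{\gamma_t}h:h\in\mathcal H_k\}$ satisfies $\sup_{\mathcal P}\mathbb E[\mathcal R(\tilde h)]\lesssim\epsilon$.*

Both parts are proved in Appendix C.

### 5.3 Scope

The results concern global empirical minimizers. Kim et al. (2021) use layered networks with real weights and a depth constraint, and we do not prove the lower bound for that class. Our lower bound applies to sizes chosen before seeing the data, and it may fail for a vanishing fraction of them. Its hard distributions have finite support, which (1) permits.

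## 6 Conclusion

For networks learning a smooth decision boundary, two properties of the transformation function determine the learning rate of a convex surrogate: its growth exponent at zero, and whether it is linear on $[0,1]$. The first sets the reward for learning the boundary. The second decides whether the loss also rewards learning information that classification does not need.

## Appendix A. Related work

Mahdavi et al. (2014) and Zhang, Liu and Tao (2021) compare surrogates by inserting their transformation functions into upper bounds. Zhang, Shi and Zhou (2025) obtain optimal hinge rates under compositional assumptions on the conditional probability. They note that these improve on their earlier logistic rates, and attribute the difference to the redundant information that the logistic loss learns. Our decoys turn this explanation into a lower bound.

Minimax rates for smooth boundaries are studied by Mammen and Tsybakov (1999), Meyer (2022), Hu et al. (2025) and García and Petersen (2025). A minimax lower bound applies to all estimators, so it cannot separate two losses.

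Kitagawa et al. (2021) single out hinge losses for a different property, consistency under constraints on the prediction set. Networks with quantized weights appear in Petersen and Voigtlaender (2018).

The closest technique to ours is that of Błasiok et al. (2024). They use telescoping over sizes, and a size penalty as in Proposition 6(a), to show that population loss minimizers are multicalibrated. They do not treat sample complexity, and their lower bound is for juntas. The update in Theorem 3 is a boosting step in the spirit of Kalai and Kanade (2009). The hinge argument in Appendix C.2 follows Kim et al. (2021). The idea of restricting the outputs in Proposition 6(b) is from Zhang, Shi and Zhou (2024).

## Appendix B. Proof of Lemma 1

(a) Apart from nodes that compute zero, a network with $k$ edges has at most $k$ non-input nodes. Its edges, weights, node types and output can be listed with $O(k\log((k+d)|W|))$ bits.

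(b) We have $\max\{a,a'\}=a+(a'-a)_+$, and a similar formula for the minimum. Multiplication by a short number uses $O(L)$ doublings and halvings, followed by a sum. For $\chi\in\{0,1\}$ and $|g|\le B$,
$$\chi g=\big(g+B-2B(1-\chi)\big)_+-B\chi.$$

(c) We use the following consequence of Schmidt-Hieber (2020, Theorem 5). A function in a fixed $\alpha$-Hölder ball on $[0,1]^{d-1}$ can be approximated uniformly within $u/8$ by a layered ReLU network with $O(\log\frac1u)$ layers and $O(u^{-(d-1)/\alpha}\log\frac1u)$ nonzero parameters, all in $[-1,1]$.

Here the depth is $O(L)$ and the width is at most $n^C$. By induction over the layers, changing each nonzero parameter by at most $\delta\le1$ changes the output by at most $\delta e^{CL^2}$. We may therefore round the parameters to $O(L^2)$ binary digits, at an additional error of $u/8$. As in (b), each rounded parameter costs $O(L^2)$ edges. ∎

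## Appendix C. Proof of the upper bounds

Fix $\mathcal D\in\mathcal P$ and let $g^*=\operatorname{sign}\varphi$. For $r\colon\mathcal X\to[0,1]$, define
$$I(r)=\mathbb E[yg^*r]=\mathbb E[|m|r].$$
The noise condition gives $\mathbb E[r]\le Cu^q+I(r)/u$ for all $u>0$. Hence
$$\mathbb E[r]\le C\,I(r)^\theta.\tag{4}$$

Let $\nu=sL/n$, and consider any fixed family of at most $e^{CsL}$ such functions. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
$$\widehat{\mathbb E}[r]\le2\mathbb E[r]+C\nu,\qquad I(r)\le\widehat{\mathbb E}[yg^*r]+C\sqrt{\nu\,\mathbb E[r]}+C\nu.\tag{5}$$
In both subsections below, the target rate $\epsilon$ lies in $[1/n,1]$ and satisfies $\nu\le L\epsilon^{2-\theta}\le L\epsilon$. The failure of (5) contributes at most $1/n\le\epsilon$ to the expected excess error.

### C.1 Losses not of hinge type, and Proposition 6(a)

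Let $\epsilon=\epsilon(s)$, and let $j_0=O(L)$ be the largest integer with $2^{-\kappa j_0}\ge\epsilon$. The band $\{|\varphi|\le2^{-j_0}\}$ has mass at most $C\epsilon$. The rest of $\mathcal X$ is covered by the $2j_0$ shells $\{u<\pm\varphi\le2u\}$, where $u=2^{-j}$ and $1\le j\le j_0$. It suffices to bound the excess error on one shell. By symmetry, we take the positive sign.

Let $\xi=u^\kappa\in[\epsilon,1]$. With $\tilde b$ from Lemma 1(c) and $\tilde\varphi=v-\tilde b(z)$, define
$$w=\min\{1,\ (4\tilde\varphi/u-2)_+,\ (10-4\tilde\varphi/u)_+\}.$$
This function has size $\lesssim\xi^{-\rho}$. It equals $1$ on the shell and vanishes outside $\{u/4\le\varphi\le11u/4\}$. Thus $g^*=1$ on its support and $\mathbb E[w]\le C\xi$.

Set $\mu=\min\{\xi,\epsilon^\theta\}\in[\epsilon,\epsilon^\theta]$ and $t=\epsilon/(2\mu)\in[n^{-2},\frac12]$. Let $r$ be the function of Theorem 3, and let $\Delta_k$ denote the increment appearing there. The excess error on the shell is at most $I(r)$, and (3) gives $\operatorname{avg}_k\Delta_k\lesssim\xi^{-\rho}/s$.

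We apply (5) to the functions $r$ arising from all shells and all networks of size at most $(2+\Phi(0))s$. Let $\zeta=I(r)/\epsilon$, and suppose that $\zeta\ge1$. By (4) and $r\le w$, we have $\mathbb E[r]\le C\mu\zeta^\theta$. Theorem 3, (5) and $\mathcal T(t)\ge ct^p$ give
$$I(r)\le C\Big(\Delta_kt^{1-p}+t\mu\zeta^\theta+\sqrt{\nu\mu\zeta^\theta}+\nu\Big).$$
Dividing by $\epsilon$ yields $\zeta\le C\Delta_k\mu^{p-1}\epsilon^{-p}+CL\zeta^\theta$. Since $1/(1-\theta)=q+1$, we obtain
$$\zeta\le C\Delta_k\mu^{p-1}\epsilon^{-p}+CL^{q+1}.$$
This also holds when $\zeta<1$. Finally, since $\xi\ge\mu$ and $\mu\in[\epsilon,\epsilon^\theta]$,
$$\xi^{-\rho}\mu^{p-1}\epsilon^{-p}\le\mu^{p-1-\rho}\epsilon^{-p}\le\max\big\{\epsilon^{-(1+\rho)},\ \epsilon^{-\theta(1+\rho)-(1-\theta)p}\big\}=\epsilon^{-\sigma}\le s.$$
Therefore $\operatorname{avg}_k\zeta\lesssim1$. Summing over the shells proves the upper bound.

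For Proposition 6(a), the optimality of $\widehat k$ gives $\widehat k\le\Phi(0)s$ and $\Delta_{\widehat k}(e)\le e/s$ for all $e$. The same proof applies with this inequality in place of (3). ∎

### C.2 Losses of hinge type, and Proposition 6(b)

Suppose that $\mathcal T$ is linear on $[0,1]$, and let $a>0$ minimize $f_{1/2}$. The affine function $t\mapsto\Phi(0)-f_t(a)$ lies below $\mathcal T$ and meets it at $t=\frac12$. Hence the two agree on $[0,1]$. At $t=0$, this gives $\Psi(a)=\Psi(-a)=0$. At $t=1$, it gives $\Phi(-a)=\inf\Phi$. Thus $\Phi$ is affine on $[-a,a]$, and clipping a score to this interval never increases its loss.

We treat two cases together, for any $s<k\le2s$ and with $\epsilon$ as in Proposition 6(b).

- For a loss of hinge type, let $\gamma=a$, $t=0$ and $\tilde h=\operatorname{clip}_a\widehat h_k$.
- For Proposition 6(b), let $\gamma=\gamma_t$, with $t$ and $\tilde h$ as stated there.

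In both cases, $\Psi$ is $8t$-Lipschitz on $[-\gamma,\gamma]$.

Choose a power of two $u$ with $u^\kappa\asymp L^{C_1}s^{-1/\rho}$. If $u>\frac12$, the claimed bound is trivial. Otherwise, for $C_1$ large enough, Lemma 1 shows that $\mathcal H_s$ contains
$$h_0=\gamma'\operatorname{clip}_1\big(2(v-\tilde b(z))/u\big),$$
where $\gamma'\in[(1-\frac1n)\gamma,\gamma]$ is short.

Write $\tilde h=\gamma g^*(1-2r)$ and $h_0=\gamma g^*(1-2r_0)$, where $r$ and $r_0$ take values in $[0,1]$. Then $\mathcal R(\tilde h)\le2I(r)$. Also $r_0\le1_{|\varphi|\le u}+1/n$, so $\mathbb E[r_0]\lesssim\epsilon$. The Lipschitz bound gives
$$\big|\ell(\tilde h,y)-\ell(\gamma g^*,y)-2\gamma yg^*r\big|\le16\gamma tr,$$
and likewise for $h_0$ and $r_0$. The empirical loss of $\tilde h$ is at most that of $h_0$, so
$$\widehat{\mathbb E}[yg^*r]\le4\epsilon^{1-\theta}\,\widehat{\mathbb E}[r]+5\,\widehat{\mathbb E}[r_0].$$

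Apply (5) to $r_0$ and to the functions $r$ arising from $\mathcal H_{2s}$. If $\zeta=I(r)/\epsilon\ge1$, then (4) and (5) give $\zeta\le CL\zeta^\theta+CL^C$. Hence $\zeta\lesssim1$. Clipping preserves signs, so both claims follow. ∎

## Appendix D. Proof of the lower bounds

### D.1 Distributions with finite support

**Single points.** If a point has empirical mass $\widehat\pi$ and empirical bias $\widehat m$, a score $a$ at that point contributes $\widehat\pi f_{\widehat m}(a)$ to the empirical loss. A point $x_0$ of mass $\pi$ is *$\delta$-accurate* if
$$\big|\widehat{\mathbb E}[1_{x=x_0}]-\pi\big|\le\pi\delta,\qquad\big|\widehat{\mathbb E}[y1_{x=x_0}]-\pi m(x_0)\big|\le\pi\delta.$$
For $\delta\le1$, Bernstein's inequality shows that this fails with probability at most $4e^{-n\pi\delta^2/4}$.

**Lemma 7.** *Fix $\bar t\in(0,1)$ and a power of two $B\ge2\Phi(0)/(1-\bar t)$. For $|t|\le\bar t$, the function $f_t$ attains its minimum, and only in $[-B,B]$. Moreover, $f_t(\operatorname{clip}_Bu)\le f_t(u)$ for all $u$, and some short number in $[-B,B]$ minimizes $f_t$ up to $Cn^{-p-2}$.*

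**Proof.** For $|u|>B$, we have $f_t(u)\ge\frac{1-\bar t}2\Phi(|u|)>\Phi(0)=f_t(0)$. The claims follow from convexity and from the Lipschitz continuity of $\Phi$ on $[-B,B]$. ∎

**Geometry.** We use the standard bump construction. For a power of two $J\ge1$, let $z_1,\dots,z_N$ be the centers of the $N=J^{d-1}$ grid cubes of side $1/J$. The *boundary points* are $x_i=(z_i,\frac12)$. Fix a smooth function $\psi$ with values in $[0,1]$, support in $(-\frac12,\frac12)^{d-1}$ and $\psi(0)=1$. For $\tau\in\{\pm1\}^N$, let
$$b_\tau(z)=\tfrac12-c_0J^{-\alpha}\sum_i\tau_i\,\psi(J(z-z_i)).$$
For a small enough constant $c_0\le\frac18$, all these functions have Hölder norm at most $1$. They satisfy $\varphi(x_i)=\tau_ic_0J^{-\alpha}$.

We give $x_i$ mass $\xi/N$ and a bias of sign $\tau_i$. All other points of the support will have positive bias and $v\ge\frac{15}{16}$, hence $\varphi>\frac14$. The margin condition therefore holds whenever
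$$\xi\le(c_0J^{-\alpha})^\kappa.\tag{6}$$
Any unassigned mass goes to a *spare point* $(0,1)$ of bias $\frac12$.

On these supports, the indicator of a level $\{v=v_0\}$ is a narrow hat function of $v$. It costs $O(L)$ edges.

### D.2 Approximation and overfitting

**Lemma 8.** *There is $\mathcal D\in\mathcal P$ such that $\mathcal R(h)\gtrsim s^{-1/\rho}$ for all $h\in\mathcal H_{2s}$.*

**Proof.** Take the least $J$ with $N\ge sL^2$, equality in (6), and biases $\tau_i/2$. The noise condition is then immediate. For uniformly random $\tau$, a fixed $h$ misclassifies fewer than $N/4$ boundary points with probability at most $e^{-N/8}$. By Lemma 1(a), some $\tau$ forces at least $N/4$ errors for every $h\in\mathcal H_{2s}$. Thus $\mathcal R(h)\ge\xi/8\asymp(sL^2)^{-1/\rho}$. ∎

**Lemma 9.** *If $(2L)^{q+2}\le s\le n$, there is $\mathcal D\in\mathcal P$ such that $\mathbb E[\mathcal R(\widehat h_k)]\gtrsim(s/n)^{1/(2-\theta)}$ for every $k\ge s$.*

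**Proof.** Let $M=\lfloor s/(2L)^{q+2}\rfloor$ and $t=(M/n)^{1/(q+2)}\le1/(2L)$. Let $M'$ be the least power of two with $M'\ge16M$. Take $b\equiv\frac12$. Give each point $(0,1-i/M')$, for $1\le i\le M$, mass $\pi=t^q/(2M)$ and bias $t$. With the spare point, this defines a distribution in $\mathcal P$.

Since $n\pi=1/(2t^2)\ge2L^2$, all $M+1$ points are $\frac18$-accurate with probability $1-o(1)$. Their empirical biases are then at most $\frac34$ in absolute value. Any short scores at these points can be realized with $O(ML)\le s$ edges. By Lemma 7, the empirical loss of $\widehat h_k$ is thus within $Cn^{-p-2}$ of the minimum over all functions.

Let $Z_i$ be the sum of the labels observed at the $i$th point. Suppose that $Z_i<0$. By (2), a non-negative score there exceeds the optimal contribution by at least
$$\widehat\pi\,\mathcal T(\widehat m)\ge n^{-1}\mathcal T(1/n)\ge cn^{-p-1}.$$
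Hence, on the accuracy event, $\widehat h_k$ misclassifies every such point.

The variable $Z_i$ is a sum of $n$ bounded i.i.d. terms. It has mean $1/(2t)$ and variance $(1-o(1))/(2t^2)$, which tends to infinity. By the Berry–Esseen theorem, $\mathbb P(Z_i<0)$ tends to the probability that a standard normal variable is below $-1/\sqrt2$. This exceeds $\frac15$. Therefore
$$\mathbb E[\mathcal R(\widehat h_k)]\ge t^{q+1}/10\gtrsim(s/n)^{(q+1)/(q+2)},$$
and $(q+1)/(q+2)=1/(2-\theta)$. ∎

### D.3 The decoy construction

**Lemma 10.** *Suppose that the loss is not of hinge type, and let $\epsilon=s^{-1/\sigma}$. There is a constant $C_0$ such that the following holds whenever $s\ge L^{C_0}$ and $\epsilon^{2-\theta}\ge L^7s/n$. There are $\mathcal D_0,\dots,\mathcal D_{K-1}\in\mathcal P$ such that*
$$\frac1K\sum_{j=0}^{K-1}\mathbb E_{\mathcal D_j}\big[\mathcal R(\widehat h_k)\big]\gtrsim\epsilon$$
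*for all but a fraction $C/L$ of the sizes $s<k\le2s$.*

**Proof.**

*Step 1: constants determined by the loss.* The function $\mathcal T$ is continuous, vanishes at zero, and is not linear on $[0,1]$. So there is $t_*\in(0,1)$ such that $\mathcal T$ is affine on no neighborhood of $t_*$. Take $B$ from Lemma 7 with $\bar t=(3+t_*)/4$, and write $\bar h=\operatorname{clip}_Bh$. Let $a_0$ minimize $f_{t_*}$.

The function $t\mapsto f_t(a_0)-\inf f_t$ is non-negative and vanishes at $t_*$. It differs from $\mathcal T$ by an affine function. Its zero set is therefore an interval that does not contain $t_*$ in its interior, and the function is positive throughout one side of $t_*$.

Choose $\lambda\ne0$ pointing to that side, small enough that $t_*+\lambda e\in[\frac{t_*}2,\frac{1+t_*}2]$ for $|e|\le\frac32$. Let $a_1$ minimize $f_{t_*+\lambda/32}$. The affine function $e\mapsto f_{t_*+\lambda e}(a_0)-f_{t_*+\lambda e}(a_1)$ is non-positive at $0$ and positive at $\frac1{32}$. Its slope $c_1$ is thus positive, and for $|e|\le\frac32$,
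$$f_{t_*+\lambda e}(a_0)-f_{t_*+\lambda e}(a_1)\ge c_1\big(e-\tfrac1{32}\big).\tag{7}$$

*Step 2: parameters.* Let $E=2+(p+4)/\rho$. We choose $\xi$ and $t$ with
$$\xi^{1+\rho}t^p=\frac1{sL^3}.$$

- If $p\le1+\rho$, take $t=\frac12$. Then $\xi\asymp(sL^3)^{-1/(1+\rho)}$.
- If $p>1+\rho$, take $\xi=\epsilon^\theta L^{-E}$. Then $t=\epsilon^{1-\theta}L^{(E(1+\rho)-3)/p}\ge\epsilon^{1-\theta}$.

For $C_0$ large enough, both cases give
$$\epsilon\le t\le\tfrac12,\qquad\xi\le\min\{L^{-E},\,t^q/4\},\qquad\xi t\gtrsim\epsilon.$$
Let $J$ be the largest power of two satisfying (6). Then $N\asymp\xi^{-\rho}$ and $sL^2/N\asymp1/(L\xi t^p)\ge L$. We can therefore choose a power of two $K\ge1$ with $sL^2\le KN\le2sL^2$. We record that
$$N\ge cL^{p+4},\qquad\xi t^p\asymp\frac1{KL}.\tag{8}$$

*Step 3: patterns.* The decoys are the points $x_{ij}=(z_i,v_j)$, where $v_j=1-j/(16K)$, $1\le i\le N$ and $1\le j\le K$. We call $j$ the row of $x_{ij}$. Draw independent signs $\tau_{ij}$ with $\mathbb P(\tau_{ij}=-1)=\frac14$, and set
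$$e_{ij}=\tfrac12-\tau_{ij},\qquad m_{ij}=t_*+\lambda e_{ij}.$$
Each $e_{ij}$ has mean zero. For fixed $h$, the variables $f_{m_{ij}}(a_0)-f_{m_{ij}}(\bar h(x_{ij}))$ are independent and bounded. Their means are non-positive, since $a_0$ minimizes $f_{t_*}$. By Hoeffding's inequality and Lemma 1(a), we can fix the signs so that
$$\max_{h\in\mathcal H_{2s}}\frac1{KN}\sum_{i,j}\big[f_{m_{ij}}(a_0)-f_{m_{ij}}(\bar h(x_{ij}))\big]\le\frac C{\sqrt L},\qquad\frac1K\sum_{j=1}^K\beta_j\ge\frac15,\tag{9}$$
where $\beta_j$ is the fraction of negative signs in row $j$.

*Step 4: distributions and coupling.* Let $\omega=(t_*/2)^q/4$ and $\tau_{i,K+1}=1$. For $0\le j\le K$, the distribution $\mathcal D_j$ has:

- the boundary points $x_i$, with mass $\xi/N$ and bias $t\,\tau_{i,j+1}$;
- the decoys $x_{il}$ of rows $l\le j$, with mass $\omega/(KN)$ and bias $m_{il}$;
- the spare point, with the remaining mass, which is at least $\frac12$.

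For $u\le\frac14$, we have $\mathbb P(|m|\le u)\le\xi1_{u\ge t}+\omega1_{u\ge t_*/2}\le u^q$. With (6), this shows that $\mathcal D_j\in\mathcal P$.

Draw $n$ independent locations from the marginal of $\mathcal D_K$, each with an independent uniform variable. To form $S_j$, move the locations in rows above $j$ to the spare point. Then generate the labels from the uniform variables, using the biases of $\mathcal D_j$. Thus $S_j\sim\mathcal D_j^n$, and $S_j$ agrees with $S_K$ on rows $1,\dots,j$.

Consider the event that, in every $S_j$, the boundary points are $(t/L)$-accurate and the other points of the support are $(1/L)$-accurate. For a boundary point,
$$n\pi\delta^2=\frac{n\xi t^2}{NL^2}\ge\frac{n\xi t^{p+1}}{NL^2}\asymp\frac{nt}{sL^5}\ge L^2,$$
because $t\ge\epsilon^{2-\theta}\ge L^7s/n$. For the other points, $n\pi\delta^2\ge cn/(sL^4)\ge cL^3$. There are polynomially many conditions, so the event has probability $1-o(1)$.

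Steps 5 to 7 take place on this event. There, the empirical biases are at most $2t$ in absolute value at the boundary points, and at most $\bar t$ elsewhere.

Let $h_{k,j}$ be the minimizer $\widehat h_k$ for $S_j$. Let $\mathrm{err}_{k,j}$ be the fraction of boundary points with $\operatorname{sign}h_{k,j}(x_i)\ne\tau_{i,j+1}$. Fix an integer $P=O(L)$ that bounds the number of edges added in each construction below, and let $\Delta_{k,j}$ be the increment $\Delta_k(P)$ for $S_j$. Define the gain on the first $j$ rows by
$$Q_j(h)=\widehat{\mathbb E}_{S_K}\Big[\big(\ell(a_0,y)-\ell(\bar h(x),y)\big)1_{x\text{ in rows }1,\dots,j}\Big],\qquad G(k,j)=\max_{h\in\mathcal H_k}Q_j(h).$$
For every sample, $G(k,j)$ is non-decreasing in $k$, $|G(k,j)|\le C$, and $G(k,0)=0$. On the accuracy event, (9) gives
$$G(k,K)\le C/\sqrt L\qquad(k\le2s).\tag{10}$$

*Step 5: the minimizer is nearly optimal on the decoys.* Let $h$ attain $G(k-P,j)$. By Lemma 1(b), some $g\in\mathcal H_k$ equals $\bar h$ on the decoys, equals $0$ on the boundary points, and takes at the spare point the score that Lemma 7 provides for its empirical bias. On $S_j$, the loss of $h_{k,j}$ is at most that of $g$.

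On the boundary points, $h_{k,j}$ improves on $g$ by at most $2\xi\mathcal T(2t)\le C\xi t^p$. At the spare point, it improves by at most $Cn^{-p-2}$. On the decoys, clipping does not increase its loss. By (8),
$$Q_j(h_{k,j})\ge G(k-P,j)-\frac C{KL}.\tag{11}$$

*Step 6: correct signs give a computable correlation.* A small ReLU network cannot read off the sign of an arbitrarily small score, so we use the function $r$ of Theorem 3 instead. Apply that theorem to $S_j$, with $t/L$ in place of $t$ and with $w$ the hat function of the level $v=\frac12$. Let
$$r_i=\min\{1,\,(1-h_{k,j}(x_i)/\gamma_{t/L})_+\}.$$
Accuracy gives
$$\frac{\xi t}N\sum_i\tau_{i,j+1}r_i-\frac{\xi t}L\le\frac{4t}L\left(\frac{\Delta_{k,j}}{\mathcal T(t/L)}+4\xi\right).$$
By $\mathcal T(t/L)\ge c(t/L)^p$ and (8), it follows that
$$\frac1N\sum_i\tau_{i,j+1}r_i\le CL^pK\Delta_{k,j}+\frac CL.$$
At every correctly classified negative point, $r_i=1$. Hence $\frac1N\sum_ir_i\ge\beta_{j+1}-\mathrm{err}_{k,j}$. Combining the two inequalities,
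$$\frac1N\sum_ie_{i,j+1}r_i\ge\frac{\beta_{j+1}-\mathrm{err}_{k,j}}2-CL^pK\Delta_{k,j}-\frac CL.\tag{12}$$

*Step 7: transfer to the next row.* Let $\chi$ be the hat function of the level $v_{j+1}$. Feed a single copy of the network $h_{k,j}$ with the input
$$\big(z,\ v-(v_{j+1}-\tfrac12)\chi(v)\big).$$
This leaves rows $1,\dots,j$ unchanged and sends $x_{i,j+1}$ to $x_i$. Applying Lemma 1(b) to the output gives $h^+\in\mathcal H_{k+P}$ with the following values:

- on rows $1,\dots,j$, it equals $\operatorname{clip}_Bh_{k,j}$;
- at $x_{i,j+1}$, it equals $(1-r_i)a_0+r_ia_1$, with $a_0$ and $a_1$ rounded within $n^{-3}$ to short numbers in $[-B,B]$.

By convexity,
$$\ell(a_0,y)-\ell\big((1-r_i)a_0+r_ia_1,y\big)\ge r_i\big(\ell(a_0,y)-\ell(a_1,y)\big).$$
Using the accuracy of row $j+1$ in $S_K$, inequality (7) and $0\le r_i\le1$, we obtain
$$Q_{j+1}(h^+)-Q_j(h_{k,j})\ge\frac{\omega c_1}K\left(\frac1N\sum_ie_{i,j+1}r_i-\frac1{32}-\frac CL\right).$$
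Together with (11) and (12), this gives, for $0\le j<K$,
$$G(k+P,j+1)-G(k-P,j)\ge\frac{\omega c_1}{2K}\left(\beta_{j+1}-\mathrm{err}_{k,j}-\frac1{16}-\frac CL\right)-CL^p\Delta_{k,j}.\tag{13}$$

*Step 8: summation.* Define the non-negative quantity
$$Y_k=\sum_{j=0}^{K-1}\Big(\big[G(k+P,j+1)-G(k,j+1)\big]+\big[G(k,j)-G(k-P,j)\big]+L^p\Delta_{k,j}\Big).$$
Each bracket, and each $\Delta_{k,j}$, is an increment over $P$ steps of a bounded sequence that is monotone in $k$. Telescoping as in (3) and using (8), we have for every sample
$$\operatorname{avg}_kY_k\le\frac{CKL^pP}s\le\frac{CL^{p+3}}N\le\frac CL.\tag{14}$$

Now sum (13) over $j$. The differences $G(k,j+1)-G(k,j)$ add up to $G(k,K)$. By (9) and (10), on the accuracy event,
$$\frac1K\sum_{j=0}^{K-1}\mathrm{err}_{k,j}\ge\frac15-\frac1{16}-C_2Y_k-\frac C{\sqrt L}$$
for a constant $C_2$. By (14) and Markov's inequality over $k$, all but a fraction $C/L$ of the sizes satisfy $C_2\mathbb E[Y_k]\le\frac1{100}$. For these sizes, $\frac1K\sum_j\mathbb E[\mathrm{err}_{k,j}]\ge\frac1{10}$.

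Under $\mathcal D_j$, we have $\mathcal R(h_{k,j})\ge\xi t\,\mathrm{err}_{k,j}$. Since $\xi t\gtrsim\epsilon$, the lemma follows. ∎

### D.4 Completion of the proof of Theorem 4

Increase $C_0$ so that $L^{C_0}\ge(2L)^{q+2}$. If $s<L^{C_0}$, Lemma 8 gives an error $\gtrsim1\ge\epsilon(s)$.

Suppose now that $s\ge L^{C_0}$. Lemma 9 gives the second term of $\epsilon(s)$ for every $k$. For a loss of hinge type, Lemma 8 gives the first term.

For any other loss, there are two cases. If $s^{-(2-\theta)/\sigma}<L^7s/n$, the first term is $\lesssim$ the second, and Lemma 9 suffices. Otherwise, Lemma 10 gives the first term for all but a fraction $C/L$ of the sizes. Averaging it over $k$ shows that a single $\mathcal D_j$ satisfies $\operatorname{avg}_k\mathbb E[\mathcal R(\widehat h_k)]\gtrsim s^{-1/\sigma}$.

Finally, the claim for $k\ge n$ is Lemma 9 with $s=n$. ∎

## Appendix E. Future work

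The transfer in Step 7 adds layers, so networks of prescribed depth need a different argument. It is also open whether selecting the size by validation, or assuming a bounded density, can improve the rates of Corollary 5. The multi-class growth estimates of Mao et al. (2024) suggest looking for a similar law for comp-sum and constrained losses.
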